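# When does the kernel estimator of the conditional hazard function have a first-order bias? A sharp small ball threshold for functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local linear estimation of the conditional hazard is recommended because it removes a term $C_Kh_K$ from the bias of the kernel estimator. We ask whether this term is present at a typical curve. Let the covariate take values in a separable semi-metric space, with conditional density bounded and conditional survival probability bounded below at the time considered. Put $\Gamma(r)=\log(1/r)\log\log(1/r)/\log\log\log(1/r)$. Consider the points at which the hazard is Lipschitz and the small ball probability exceeds $e^{-\kappa\Gamma(r)}$ along a sequence $r\to0$, for some $\kappa<2$. At almost every such point, the bias cannot be of exact order $h_K$ with a constant sign. Hence $C_K=0$ there whenever $C_K$ exists. Examples show that the constant 2 in the sign statement cannot be increased. For the uniform kernel, a continuous survival probability and a nondegenerate local design, we deduce that local linear fitting on the distance improves the power order of the bias at almost no Lipschitz point.

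**Key words:** conditional hazard function, functional variable, kernel bias, local linear estimation, small ball probability.

**AMS 2010 Mathematics Subject Classification:** 62G05, 62G20, 28A15.

**Résumé.** Pour une variable explicative fonctionnelle, nous déterminons le seuil exact de décroissance des probabilités de petites boules en deçà duquel, en presque tout point où le hasard conditionnel est lipschitzien, le biais de l'estimateur à noyau ne peut être d'ordre un et de signe constant. La densité conditionnelle est supposée bornée et la survie conditionnelle minorée.

## 1. Introduction

The asymptotic theory of kernel smoothing with a functional covariate rests on an expansion of Ferraty et al. (2007). For a regression operator $g$, the leading bias at a curve $x$ is proportional to $\Psi_x'(0)h_K$, where
$$\Psi_x(s)=\mathbb E[g(X)-g(x)\mid d(x,X)=s].$$
Their central limit theorem is stated under the assumption $\Psi_x'(0)\ne0$.

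The kernel estimator of the conditional hazard was introduced by Ferraty et al. (2008), and expansions of the same form were obtained by Quintela-del-Río (2008) and Rabhi et al. (2013). Merouan et al. (2018) studied its local linear counterpart, which uses the weights of Barrientos-Marin et al. (2010). They compare the bias terms
$$C_Hh_H^2+C_Kh_K\quad\text{(kernel)},\qquad C_Hh_H^2+C_K'h_K^2\quad\text{(local linear)},\tag{1}$$
and conclude in favour of the second method.

This comparison has force only if $C_K\neq0$. That happens at the endpoint of an interval. But one usually estimates at a new curve drawn from the law of $X$, and the support of a functional variable may consist entirely of boundary points. *Can the first-order term be present on a set of curves of positive probability?*

For Lipschitz hazards, we show that the answer is governed by the small ball probabilities. It is negative when they decay polynomially, whatever the geometry of the space. It remains negative slightly beyond polynomial decay, up to a threshold that we determine. For a first-order bias of constant sign, we also obtain the exact constant in the threshold.

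The prototype of such a statement is the Denjoy–Young–Saks theorem, by which a function of a real variable has corners only on a null set (Saks, 1937). On doubling metric measure spaces, Adamowicz et al. (2020) studied the deviation of a function from its ball averages, normalized by the squared radius. We need neither doubling nor a density theorem, and the latter can fail in function spaces (Preiss, 1981). We know of no earlier almost everywhere result on $C_K$ or $\Psi_x'(0)$ in this generality.

Three ideas are borrowed. Cancellation by symmetrization is used by Adamowicz et al. (2020) and, for general measures, by Mattila and Verdera (2009). Summing the mass of holes over scales is familiar from porous sets (see Csörnyei and Suomala, 2012, Lemma 4.1). Our examples, in which sets of small probability dominate small balls, are in the spirit of the counterexamples to the density theorem discussed by Cérou and Guyader (2006).

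Section 2 gives the model and the assumptions. The results are stated in Section 3 and proved in Section 4. Section 5 lists some open questions.

## 2. Model, Notation and Assumptions

### 2.1. Model and estimators

Let $(X_i,Y_i)$ be independent copies of $(X,Y)\in\mathcal F\times\mathbb R$. Here $(\mathcal F,d)$ is a semi-metric space: $d$ is symmetric and satisfies the triangle inequality. Write $f^u$, $F^u$ and $h^u=f^u/(1-F^u)$ for the conditional density, distribution function and hazard of $Y$ given $X=u$. We fix $y$ and set
$$S(u)=1-F^u(y),\qquad \lambda(u)=h^u(y).$$

With $K_i=K(d(x,X_i)/h_K)$ and a differentiable distribution function $H$, the kernel estimator is
$$\widehat h^x(y)=\frac{h_H^{-1}\sum_iK_iH'((y-Y_i)/h_H)}{\sum_iK_i\{1-H((y-Y_i)/h_H)\}}.$$
The local linear estimator replaces $K_j$ by $\sum_iW_{ij}$, where $W_{ij}=\beta_i(\beta_i-\beta_j)K_iK_j$ and $\beta_i=\beta(X_i,x)$ for a locating function $\beta$.

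From now on we write $r=h_K$. The part of the bias that is due to $r$ is obtained by taking expectations in the numerator and denominator and letting $h_H\to0$. For the two methods it is
$$B_K(x,r)=\frac{\mathbb E[K_1f^{X_1}(y)]}{\mathbb E[K_1S(X_1)]}-\lambda(x),\qquad B_L(x,r)=\frac{\mathbb E[W_{12}f^{X_2}(y)]}{\mathbb E[W_{12}S(X_2)]}-\lambda(x).\tag{2}$$
Our results concern these bias terms. The constant in (1) is $C_K(x)=\lim_{r\to0}B_K(x,r)/r$, when this limit exists.

### 2.2. Notation and assumptions

Let $B(x,r)$ be the closed ball and $\phi_x(r)=P_X(B(x,r))$. We consider only points with $\phi_x(r)>0$ for all $r>0$. In a separable space these points have probability one. Put
$$\Gamma(r)=\frac{\log(1/r)\,\log\log(1/r)}{\log\log\log(1/r)},\qquad \kappa(x)=\liminf_{r\to0}\frac{\log(1/\phi_x(r))}{\Gamma(r)}.$$
A function $g$ is *Lipschitz at $x$* if $|g(u)-g(x)|\le L\,d(u,x)$ for some $L$ and all $u$ in some ball around $x$.

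**(H1)** $\mathcal F$ is separable. The maps $u\mapsto f^u(y)$ and $S$ are Borel, with $\sup_uf^u(y)<\infty$ and $\inf_uS(u)>0$.

**(H2)** $K$ is nonnegative, Lipschitz on $[0,1]$ and zero on $(1,\infty)$, and $K(0)>0$.

**(H3)** At the point $x$, $\ \liminf_{r\to0}r^{-2}\,\mathrm{Var}\big(d(x,X)\mid d(x,X)\le r\big)>0$.

*Comments on the assumptions.* The bounds in (H1) are those of (H6) in Merouan et al. (2018), imposed at one value of $y$ only. Assumption (H2) covers the uniform, triangular and quadratic kernels. Assumption (H3) is used only in Theorem 2. It says that the local linear design matrix is nondegenerate, and it holds when $\phi_x$ is regularly varying with a positive index.

We have $\kappa(x)=0$ as soon as $\phi_x(r)\ge r^C$ along some sequence $r\to0$. This covers the fractal processes of Ferraty et al. (2007), and almost every point of any distribution on $\mathbb R^p$.

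## 3. Results

### 3.1. Main results: absence of the first-order term

**Theorem 1.** *Assume (H1) and (H2). For $P_X$-almost every $x$ such that $\lambda$ is Lipschitz at $x$ and $\kappa(x)<2$,*
$$\liminf_{r\to0}\frac{B_K(x,r)}r\le0\le\limsup_{r\to0}\frac{B_K(x,r)}r .$$
*In particular, $C_K(x)=0$ at almost every such point where it exists.*

The same argument applies to regression.

**Corollary 1.** *Let $\mathcal F$ be separable and $g$ be Borel. Consider the points $x$ at which $g$ is Lipschitz, $\kappa(x)<2$, $\Psi_x(s)=\Psi_x'(0)s+o(s)$ and*
$$\liminf_{r\to0}r^{-1}\mathbb E[d(x,X)\mid d(x,X)\le r]>0.$$
*At $P_X$-almost all of them, $\Psi_x'(0)=0$.*

Thus, for a fractal process and a Lipschitz regression operator, assumption H4 of Ferraty et al. (2007), which includes $\Psi_x'(0)\neq0$, can hold only on a null set.

The next result compares the two methods without assuming that either bias has an expansion.

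**Theorem 2.** *Assume (H1), and take $K=\mathbf 1_{[0,1]}$ and $\beta=d$. For $P_X$-almost every $x$ at which $\lambda$ is Lipschitz, $S$ is continuous and (H3) holds, and for every $\rho>1$,*
$$B_L(x,r)=O(r^\rho)\iff B_K(x,r)=O(r^\rho).$$

**Comparison remark.** Under the conditions of Theorem 2, a second-order local linear bias implies a second-order kernel bias almost everywhere. The exceptional set is needed, as the endpoint of an interval shows.

The simulation model of Merouan et al. (2018), taken with the $L^2$ distance, falls under Theorem 1. Indeed $w\mapsto\cos(w\,\cdot)$ is Lipschitz, so $\phi_x(r)\ge c_xr$ for small $r$, and the hazard is Lipschitz.

Those authors also allow a signed distance $\delta$, with $|\delta|=d$. For $\beta=\delta$ and the uniform kernel, their balance condition gives $\mathbb E[\delta\mid d\le r]=o(r)$, and their smoothness condition then forces $C_K=0$ at the point considered. Theorem 2 makes no claim about signed $\beta$. Nor does Theorem 1 exclude a bias of order $r$ that oscillates.

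Theorem 1 is a consequence of a statement about general measures. Let $\mu$ be a Borel measure of mass at most one on the separable space $\mathcal F$, and let $m$ be bounded and Borel. Put $\nu(x,r)=\mu(B(x,r))$ and
$$D(x,r)=\frac{\int K(d(x,u)/r)\,(m(u)-m(x))\,d\mu(u)}{\int K(d(x,u)/r)\,d\mu(u)} .$$

**Proposition 1.** *Assume (H2). For $\mu$-almost every $x$ such that $m$ is Lipschitz at $x$ and $\liminf_{r\to0}D(x,r)/r>0$,*
$$\liminf_{r\to0}\frac{\log(1/\nu(x,r))}{\Gamma(r)}\ge2 .\tag{3}$$

**Proof of Theorem 1.** Let $d\mu=S\,dP_X$, the distribution of the covariate restricted to individuals at risk at time $y$. Since $f^u(y)=\lambda(u)S(u)$, we have $B_K=D$ for $m=\lambda$. By (H1), $\lambda$ is bounded and $\mu$ lies between two positive multiples of $P_X$. So the two measures have the same null sets, and the left side of (3) is $\kappa(x)$. Apply Proposition 1 to $\lambda$ and to $-\lambda$. ∎

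Proposition 1 follows from three lemmas. Fix $c,L,r_0>0$, and let $E$ be the set of $x$ such that $\nu(x,r)>0$ for all $r>0$ and
$$|m(u)-m(x)|\le L\,d(u,x)\ \text{ for all }u,\qquad D(x,r)\ge cr\ \text{ for all }r\le r_0 .$$
Since $m$ is bounded, countably many such sets cover the points in Proposition 1. We assume $E\neq\emptyset$ and write $d_E$ for the distance to $E$. Only $d_E$ is used, so $E$ need not be measurable.

Put $k(t)=\int_1^2K(t/s)\,ds$. By (H2), $k$ is bounded and Lipschitz on $[0,\infty)$, and it vanishes for $t\ge2$. There is $a\in(0,1]$ such that $k\ge K(0)/2$ on $[0,a]$. Choose $\theta>0$ with $2L(e^{2\theta}-1)\le c/2$, and define
$$M_r(v)=\sup_{u\in\mathcal F}e^{-\theta d(v,u)/r}\,\nu(u,3r).$$
This function is positive and nondecreasing in $r$, and
$$\nu(v,3r)\le M_r(v)\le1,\qquad M_r(v)\le e^{\theta d(v,w)/r}M_r(w).\tag{4}$$

The first lemma says that a one-sided bias on $E$ requires mass just outside $E$.

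**Lemma 1.** *There is $C=C(c,L,K)$ such that, for $r\le r_0/2$ and $0<\varepsilon\le1$,*
$$\int_{\{d_E<\varepsilon r\}}\frac{\nu(v,ar)}{M_r(v)}\,d\mu(v)\le C\big(\varepsilon+\mu\{\varepsilon r\le d_E\le3r\}\big).$$

Now put $A=6/a$, $r_j=A^{-j}$, $M_j=M_{r_j}$ and $R_j=\theta^{-1}r_j\log j$. For large $j$, define
$$G_j(v)=\mathbf 1\{d_E(v)\le jr_j\}\frac{\nu(v,ar_j)}{M_j(v)},\qquad T_j(x)=\int_{B(x,R_j)}\frac{G_j(v)}{\nu(v,R_j)}\,d\mu(v).$$

**Lemma 2.** *For $\mu$-almost every $x$ and every $\xi>0$, $\ \sum_jj^{-\xi}\big(G_j(x)+T_j(x)\big)<\infty$.*

**Lemma 3.** *Let $x\in E$ and $0<\xi<1$. For all large $j$ such that $M_j(x)\le j^\xi M_{j+1}(x)$,*
$$G_j(x)+T_j(x)\ge e^{-\theta/2}j^{-\xi}\left(\frac{\nu(x,r_{j+1})}{\nu(x,2R_j)}\right)^{1/2}.$$

### 3.2. Sharpness of the threshold

Beyond the threshold, the first-order term can be present at almost every curve, even when the hazard is an affine function of the curve.

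**Theorem 3.** *Let $K=\mathbf 1_{[0,1]}$ and $y>0$. In each case below there is a random curve $X$ in a compact subset $\mathcal F$ of $C[0,1]$, with the uniform distance and $X(0)\ge0$, for which the stated properties hold when $Y$ given $X$ is exponential with rate $1+X(0)$.*

*(a) Given $\varepsilon>0$: $\ \phi_x(r)\ge e^{-(2+\varepsilon)\Gamma(r)}$ for all $x\in\mathcal F$ and all small $r$, and $\liminf_{r\to0}B_K(x,r)/r>0$ for almost every $x$.*

*(b) Given a function $\omega$ with $\omega(r)\to\infty$ as $r\to0$: $\ \phi_x(r)\ge e^{-\omega(r)\Gamma(r)}$ for all $x\in\mathcal F$ and all small $r$, and $C_K(x)$ exists and equals a positive constant for almost every $x$.*

By (a), the constant 2 in Theorem 1 cannot be increased. By (b), $\Gamma$ is also the right order for the existence of a nonzero $C_K$.

The examples are products of weighted trees. Let $q\ge5$ be an integer and $p=2/\sqrt q<1$. Let $\mathcal T_\Lambda$ be the rooted $q$-ary tree of depth $\Lambda$, with its graph distance. Let $\ell(v)\in\{0,\dots,\Lambda\}$ be the height of a vertex $v$ above the leaves. Let $V$ be a random vertex with $\mathbb P(V=v)$ proportional to $(pq)^{\ell(v)}$.

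Level $l$ then has mass proportional to $p^l$, and the leaves are the lightest vertices. Hence
$$\mathbb P(\ell(V)\ge t)\le p^t,\qquad \mathbb P(V=v)\ge(1-p)q^{-\Lambda}.\tag{5}$$
For $s\ge0$, put $\Delta(v,s)=\mathbb E[\ell(V)-\ell(v)\mid \mathrm{dist}(V,v)\le s]$.

**Lemma 4.**

*(i) $|\Delta(v,s)|\le\min(s,\Lambda)$, and $\Delta(v,s)=0$ for $s<1$.*

*(ii) If $\ell(v)+s\le\Lambda$, then $\Delta(v,s)\ge\max(0,s-3)$.*

*(iii) If $0<\tau\le1/2$ and $\ell(v)\le(1-\tau)\Lambda$, then $\Delta(v,s)\ge-(1-\tau)s-2$ for all $s$.*

## 4. Proofs

The letter $C$ denotes a positive constant that may change from line to line. Separability makes $d$ jointly measurable, so Fubini's theorem applies.

**Proof of Lemma 1.** Write $k(v,u)=k(d(v,u)/r)$ and $N=\{d_E<\varepsilon r\}$, and put
$$Z(v)=\int k(v,u)\,d\mu(u),\qquad I(v)=\int k(v,u)(m(u)-m(v))\,d\mu(u).$$
For $x\in E$, integrating the inequality $D(x,sr)\ge cr$, multiplied by its denominator, over $s\in[1,2]$ gives $I(x)\ge crZ(x)$.

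Let $v\in N$, and choose $x\in E$ with $d(v,x)<\varepsilon r$. Then $|m(v)-m(x)|\le L\varepsilon r$ and $|k(v,u)-k(x,u)|\le C\varepsilon$. Both kernels vanish unless $d(v,u)\le3r$, and in that case $|m(u)-m(x)|\le4Lr$. Therefore
$$I(v)\ge crZ(v)-C\varepsilon r\,\nu(v,3r).\tag{6}$$
Comparing both values with $m(x)$, we also have $|m(u)-m(v)|\le4Lr$ whenever $k(v,u)>0$.

Let $\zeta=1/M_r$. Multiply (6) by $\zeta(v)$ and integrate over $N$. By (4),
$$cr\int_N\zeta Z\,d\mu\le C\varepsilon r+\int_N\!\int_{\mathcal F}\zeta(v)k(v,u)(m(u)-m(v))\,d\mu(u)\,d\mu(v).\tag{7}$$
All these integrals converge absolutely, because $\zeta Z$ is bounded.

If $k(v,u)>0$, then $|\zeta(v)-\zeta(u)|\le(e^{2\theta}-1)\zeta(v)$ by (4). Exchanging $u$ and $v$, the contribution of $u\in N$ to the double integral equals
$$\frac12\iint_{N\times N}(\zeta(v)-\zeta(u))\,k(v,u)\,(m(u)-m(v))\,d\mu\,d\mu .$$
This is at most $2L(e^{2\theta}-1)r\int_N\zeta Z\,d\mu\le\frac{cr}2\int_N\zeta Z\,d\mu$.

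A point $u\notin N$ contributes only if it lies in $\Sigma=\{\varepsilon r\le d_E\le3r\}$. Since $\zeta(v)\le e^{2\theta}\zeta(u)$, these points contribute at most
$$Cr\int_\Sigma\zeta(u)\,\nu(u,2r)\,d\mu(u)\le Cr\,\mu(\Sigma).$$
Insert both bounds in (7), and use $Z(v)\ge\frac12K(0)\,\nu(v,ar)$. ∎

**Proof of Lemma 2.** Let $\Sigma_j=\{r_j/j^2\le d_E\le jr_j\}$. Since $G_j\le1$, Lemma 1 with $\varepsilon=j^{-2}$ gives
$$\int G_j\,d\mu\le C\big(j^{-2}+\mu(\Sigma_j)\big).$$
By Fubini's theorem, $\int T_j\,d\mu=\int G_j\,d\mu$.

Fix $u$, and let $i$ be the first index with $u\in\Sigma_i$, if there is one. If also $u\in\Sigma_{i+n}$, then $(i+n)r_{i+n}\ge r_i/i^2$. Thus $A^n\le i^2(i+n)\le i^32^n$, and $n\le3\log i$ because $A\ge6$. It follows that
$$\sum_jj^{-\xi}\mathbf 1_{\Sigma_j}(u)\le(1+3\log i)\,i^{-\xi}\le C_\xi .$$
So the series in the lemma has a finite integral. It suffices to take $\xi$ along a sequence tending to zero. ∎

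**Proof of Lemma 3.** Choose $u$ that attains at least half of the supremum defining $M_{j+1}(x)$. Put $B^*=B(u,3r_{j+1})$ and $t=\theta d(x,u)/r_j$. Then
$$\mu(B^*)\ge\tfrac12e^{At}M_{j+1}(x),\qquad M_j(x)\ge e^{-t}\mu(B^*).$$
By the hypothesis, $e^{(A-1)t}\le2j^\xi$, so $t\le\frac15\log(2j)$. For large $j$, this gives $B^*\subset B(x,R_j)\subset\{d_E\le jr_j\}$.

Let $v\in B^*$. Since $ar_j=6r_{j+1}$, we have $\nu(v,ar_j)\ge\mu(B^*)$. Also $M_j(v)\le e^{t+\theta}M_j(x)$ by (4), and $\nu(v,R_j)\le\nu(x,2R_j)$. Hence
$$T_j(x)\ge\frac{\mu(B^*)^2}{e^{t+\theta}M_j(x)\,\nu(x,2R_j)}\ge\frac{e^{-\theta}M_{j+1}(x)^2}{4M_j(x)\,\nu(x,2R_j)} .$$
On the other hand, $G_j(x)\ge\nu(x,r_{j+1})/M_j(x)$. The result follows from $G_j+T_j\ge2\sqrt{G_jT_j}$. ∎

**Proof of Proposition 1.** Let $x\in E$ lie outside the null set of Lemma 2. Suppose that the left side of (3) is smaller than some $\kappa<2$. Put $\ell_j=\log(1/\nu(x,r_j))$, a nonnegative and nondecreasing sequence. For $r_{J+1}<r\le r_J$ we have $\Gamma(r)\sim(\log A)J\log J/\log\log J$. So, for infinitely many $J$,
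$$\ell_J\le\kappa(\log A)\frac{J\log J}{\log\log J}.\tag{8}$$
We let $J\to\infty$ along these values. Fix $\xi\in(0,1/2)$ so small that
$$1-2\xi-\frac{\kappa}{2(1-2\xi)}>0 .\tag{9}$$

Let $\mathcal J$ be the set of integers $j\in[\xi J,J-1]$ such that $M_j(x)\le j^\xi M_{j+1}(x)$. The nonnegative numbers $\log(M_j(x)/M_{j+1}(x))$, $j<J$, have sum at most $\log(1/M_J(x))\le\ell_J$. By (8), at most $\ell_J/(\xi\log(\xi J))=o(J)$ integers of $[\xi J,J-1]$ fail to belong to $\mathcal J$. Hence $|\mathcal J|\ge(1-2\xi)J$ for large $J$.

Let $n=\lceil\log(2\theta^{-1}\log J)/\log A\rceil$, so that $2R_j\le r_{j-n}$ for $j\in\mathcal J$. Put $b_j=\ell_{j+1}-\ell_{j-n}$. Each increment $\ell_{i+1}-\ell_i$ occurs in at most $n+1$ of the $b_j$, so
$$\sum_{j\in\mathcal J}b_j\le(n+1)\ell_J\le(\kappa+o(1))J\log J .$$
Lemma 3 and Jensen's inequality now give
$$\sum_{j\in\mathcal J}j^{-\xi}\big(G_j(x)+T_j(x)\big)\ge e^{-\theta/2}J^{-2\xi}\sum_{j\in\mathcal J}e^{-b_j/2}\ge J^{\,1-2\xi-\frac{\kappa}{2(1-2\xi)}+o(1)} .$$
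By (9), the right side tends to infinity. This contradicts Lemma 2. ∎

**Proof of Corollary 1.** Let $g_n$ be $g$ truncated at $\pm n$. If $g$ is Lipschitz at $x$ and $n>|g(x)|$, then $g_n=g$ near $x$. For $\mu=P_X$, $m=g_n$ and the uniform kernel,
$$D(x,r)=\Psi_x'(0)\,\mathbb E[d(x,X)\mid d(x,X)\le r]+o(r).$$
Apply Proposition 1 to $\pm g_n$ for every $n$. ∎

**Proof of Theorem 2.** Fix $x$. Write $R=d(x,X)$ and $g(u)=S(u)(\lambda(u)-\lambda(x))$, and put
$$\sigma_i(r)=\mathbb E[R^i\mathbf 1_{R\le r}],\qquad\gamma_i(r)=\mathbb E[R^ig(X)\mathbf 1_{R\le r}].$$
By (H3), there is $c\in(0,1)$ such that, for small $r$,
$$\sigma_0\sigma_2-\sigma_1^2\ge cr^2\sigma_0^2,\qquad\text{and hence}\qquad\sigma_1\ge\sigma_2/r\ge cr\sigma_0 .\tag{10}$$

With $t=\sqrt{c/2}$, we also have
$$c\le\mathbb E[(1-R/r)^2\mid R\le r]\le t^2+\frac{\phi_x((1-t)r)}{\phi_x(r)}.$$
So $\phi_x((1-t)r)\ge\frac c2\phi_x(r)$ for small $r$, and iteration gives $\kappa(x)=0$. We may therefore assume that the conclusion of Theorem 1 holds at $x$.

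Let $\alpha_0(r)+\alpha_1(r)R$ be the least squares fit of $g(X)$ given $R\le r$. Thus
$$\gamma_0=\alpha_0\sigma_0+\alpha_1\sigma_1,\qquad\gamma_1=\alpha_0\sigma_1+\alpha_1\sigma_2.\tag{11}$$
The intercept is
$$\alpha_0=\frac{\mathbb E[W_{12}g(X_2)]}{\mathbb E[W_{12}]}=\mathbb E[w(R)g(X)\mid R\le r],\qquad w(s)=\frac{\sigma_0(\sigma_2-s\sigma_1)}{\sigma_0\sigma_2-\sigma_1^2}.$$
The weight $w(R)$ has conditional mean one, and $|w|\le1/c$ on $[0,r]$. Since $S$ is continuous at $x$, (2) gives
$$B_L=\frac{\alpha_0}{S(x)+o(1)},\qquad B_K=\frac{\gamma_0/\sigma_0}{S(x)+o(1)} .$$

Suppose that $\gamma_0/\sigma_0=O(r^\rho)$. Then $\gamma_1=r\gamma_0-\int_0^r\gamma_0=O(r^{\rho+1}\sigma_0)$. By (10) and (11), $\alpha_0=O(r^\rho)$.

Conversely, suppose that $\alpha_0=O(r^\rho)$. Introduce the absolutely continuous functions
$$U=\int_0^r\gamma_0=r\gamma_0-\gamma_1,\qquad V_i=\int_0^r\sigma_i=r\sigma_i-\sigma_{i+1}\quad(i=0,1).$$
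By (11), $U=\alpha_0V_0+\alpha_1V_1$, and $U'=\alpha_0V_0'+\alpha_1V_1'$ for almost every $r$. Consequently
$$\Big(\frac U{V_1}\Big)'=\alpha_0\Big(\frac{V_0}{V_1}\Big)',\qquad\Big(\frac{V_0}{V_1}\Big)'=\frac{\sigma_1^2-\sigma_0\sigma_2}{V_1^2}\le0 .$$
As $\sigma_0$ is nondecreasing, (10) gives $V_1\ge c\int_0^rs\sigma_0(s)\,ds\ge\frac{cr}2V_0$. So the variation of $U/V_1$ on $[r/2,r]$ is $O(r^{\rho-1})$.

Summing over dyadic intervals, $U/V_1=\alpha_*+O(r^{\rho-1})$ for some constant $\alpha_*$. The same expansion holds for $\alpha_1=U/V_1-\alpha_0V_0/V_1$. By (11),
$$\frac{\gamma_0}{\sigma_0}=\alpha_*\frac{\sigma_1}{\sigma_0}+O(r^\rho).$$
Since $\sigma_1/\sigma_0\ge cr$, Theorem 1 forces $\alpha_*=0$. ∎

**Proof of Lemma 4.** Part (i) is immediate. Put $n=\lfloor s\rfloor$ and $\ell=\ell(v)$. A vertex of height $l$ whose lowest common ancestor with $v$ has height $t$ is at distance $2t-\ell-l$ from $v$. So the ball meets level $l\in\{0,\dots,\Lambda\}$ exactly when $|l-\ell|\le n$. It then contains $q^{t(l)-l}$ vertices of that level, where
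$$t(l)=\min\{\Lambda,\lfloor(n+\ell+l)/2\rfloor\}.$$
Their total mass is proportional to $p^lq^{t(l)}$.

Let $l^*=\min(\ell+n,\,2\Lambda-\ell-n)$. If $l^*\ge0$, the ball meets level $l^*$, and $t(l^*)=(n+\ell+l^*)/2$. Within the ball, the mass of level $l^*-i$ relative to that of level $l^*$ is at most $p^{-i}q^{-i/2}=2^{-i}$. Since $\sum_{i\ge1}i2^{-i}=2$,
$$\Delta(v,s)\ge l^*-\ell-2 .\tag{12}$$
This inequality is trivial when $l^*<0$.

In case (ii), $l^*=\ell+n$, so $\Delta\ge n-2\ge s-3$. This also gives $\Delta\ge0$ for $n\ge2$. For $n=1$, only $i\le2$ occurs, so the 2 in (12) can be replaced by 1. For $n=0$, $\Delta=0$.

In case (iii), (12) gives $\Delta\ge\min(0,2\tau\Lambda-s)-2$, which suffices when $s\le2\Lambda$. For $s>2\Lambda$, we have $\Delta\ge-\Lambda\ge-s/2$. ∎

**Proof of Theorem 3.** *The common construction.* Choose $\tau\in(0,1/2]$ and $b$ with $b(1-\tau)\log(1/p)>1$. For $j\ge j_0$, with $j_0$ large, let $\Lambda_j=\lceil b\log j\rceil$. Edge lengths $\eta_j$ and weights $w_j\in(0,1]$ will be chosen below, with $\sum_j\Lambda_j\eta_j<\infty$. On $\mathcal F=\prod_j\mathcal T_{\Lambda_j}$, put
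$$d(u,v)=\sup_j\eta_j\,\mathrm{dist}(u_j,v_j),\qquad m(u)=\sum_jw_j\eta_j\ell(u_j).$$
This is a compact metric space. Let $X$ have independent coordinates, distributed as in Section 3.2.

By (5) and the Borel–Cantelli lemma, almost every $x$ satisfies $\ell(x_j)\le(1-\tau)\Lambda_j$ for all large $j$. Fix such an $x$. Balls are products, so for $\mu=P_X$,
$$D(x,r)=\sum_jw_j\eta_j\,\Delta_j(x_j,r/\eta_j),\tag{13}$$
where $\Delta_j$ is the function of Lemma 4 for $\mathcal T_{\Lambda_j}$. For small $r$, the finitely many exceptional coordinates have $\eta_j>r$ and contribute zero.

For every point $u\in\mathcal F$, (5) gives
$$\log\frac1{\phi_u(r)}\le\sum_{j:\,2\Lambda_j\eta_j>r}(\Lambda_j\log q+C).\tag{14}$$
Finally, if $d(u,v)=r$, then
$$|m(u)-m(v)|\le\Theta(r):=\sum_{j:\,\eta_j\le r}w_j\min(r,\Lambda_j\eta_j).$$
In both cases we shall have $\Theta(r)=O(r)$, so $m$ has a finite Lipschitz constant $L_0>0$.

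By the Banach–Mazur theorem, there is an isometric embedding $\iota$ of $\mathcal F$ into $C[1/2,1]$. Identify $u$ with the curve that equals $m(u)/L_0$ at $0$, equals $\iota(u)$ on $[1/2,1]$, and is affine in between. This identification is again an isometry. The exponential model has $\lambda=1+m/L_0$ and $S=e^{-y\lambda}$. It satisfies (H1), and since $S$ is Lipschitz,
$$B_K(x,r)=D(x,r)/L_0+O(r^2).$$
It remains to estimate $D$, $\Theta$ and $\phi_u$.

*Case (a).* Since $\log q/\log(1/p)\to2$ as $q\to\infty$, we can choose $q,\tau,b$ with $b\log q<2+\varepsilon$. Put $Q=6/\tau$, and take $j_0$ so large that $\tau\Lambda_{j_0}\ge2Q$. Let
$$w_j=1,\qquad\eta_{j_0}=1,\qquad\eta_{j+1}=\frac{Q\eta_j}{\tau\Lambda_{j+1}} .$$
Then $\eta_{j+1}\le\eta_j/2$, $\eta_{j+1}/\eta_j\to0$, and $\sum_{i>j}\Lambda_i\eta_i\le C\eta_j$. In particular $\Theta(r)=O(r)$.

For small $r$, define $J$ by $Q\eta_J\le r<Q\eta_{J-1}=\tau\Lambda_J\eta_J$. We bound the terms of (13) with Lemma 4.

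- For $j<J$, we have $r/\eta_j<Q\le\tau\Lambda_j$, so these terms are nonnegative by (ii).
- The term $j=J$ is at least $r-3\eta_J\ge(1-\tau/2)r$, by (ii).
- The term $j=J+1$ is at least $-(1-\tau)r-2\eta_{J+1}$, by (iii).
- The remaining terms have sum $O(\eta_{J+1})=o(r)$, by (i).

Hence $\liminf_{r\to0}D(x,r)/r\ge\tau/2$.

For large $J$, only indices $j\le J+1$ occur in (14). So $\log(1/\phi_u(r))\le(b\log q+o(1))J\log J$, uniformly in $u$. Moreover $\log(1/r)\sim J\log\log J$, which gives $\Gamma(r)\sim J\log J$. This proves (a).

*Case (b).* Take $q=5$, $\tau=1/2$ and
$$w_j=\max\Big\{\frac1{\log\Lambda_j},\ \sup_{s\le e^{1-j}}\omega(s)^{-1/2}\Big\},\qquad\eta_{j_0}=e^{-j_0},\qquad\eta_{j+1}=\eta_j\Lambda_j^{-w_j}.$$
The weights are nonincreasing and tend to zero. For large $j_0$ we have $w_j\le1$, $\eta_{j+1}\le\eta_j/e$ and $\Lambda_{j+1}\eta_{j+1}\le(2/e)\Lambda_j\eta_j$.

Let $J$ be the first index with $\eta_J\le r$, and let $J'$ be the first with $\Lambda_{J'}\eta_{J'}<2r$. For small $r$ we have $J'>J$, because $\Lambda_J\eta_J>r\Lambda_{J-1}^{1-w_{J-1}}$.

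The terms $j<J$ of (13) vanish. For $J\le j<J'$, Lemma 4 gives $r-3\eta_j\le\eta_j\Delta_j\le r$. The sums $\sum_{j\ge J}w_j\eta_j$ and $\sum_{j\ge J'}w_j\Lambda_j\eta_j$ are both $O(w_Jr)=o(r)$. Thus $D(x,r)$ and $\Theta(r)$ are both of the form
$$r\sum_{J\le j<J'}w_j+o(r).$$

Since $w_j\to0$, the definitions of $J$ and $J'$ give $\log(r/\eta_J)=o(\log\Lambda_J)$ and $\log(r/\eta_{J'})\sim\log\Lambda_{J'}$. Therefore
$$\sum_{J\le j<J'}w_j\log\Lambda_j=\log\frac{\eta_J}{\eta_{J'}}\sim\log\Lambda_{J'} .$$
Each term on the left is at least one, so $J'-J=O(\log\log J')$. It follows that $\log\Lambda_j\sim\log\Lambda_{J'}$ uniformly for $J\le j<J'$, and that $\sum_{J\le j<J'}w_j\to1$. We obtain $\Theta(r)=O(r)$ and $D(x,r)\sim r$. Hence $C_K(x)=1/L_0$.

Only indices $j\le J'+C$ occur in (14), so $\log(1/\phi_u(r))\le CJ\log J$. From $\eta_J\le r<\eta_{J-1}$ we get
$$J-1\le\log(1/r)\le CJ\log\log J,\qquad\log(1/r)\ge(1+o(1))\,w_JJ\log\log J .$$
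Thus $\Gamma(r)\ge(1+o(1))w_JJ\log J$. Since $r\le e^{1-J}$, we have $1/w_J\le\omega(r)^{1/2}$. Therefore $\log(1/\phi_u(r))\le C\omega(r)^{1/2}\Gamma(r)\le\omega(r)\Gamma(r)$ for small $r$. ∎

## 5. Conclusion and Perspectives

For Lipschitz hazards and small ball probabilities with $\kappa(x)<2$, the first-order constant of the kernel bias can be nonzero only on a null set. In that range, a comparison of the two methods at a typical curve has to rest on higher-order terms or on oscillating ones. Just beyond the threshold, the first-order term can be present almost everywhere.

Three questions remain open. We have the exact constant for a first-order bias of constant sign, but only the exact order $\Gamma$ for the existence of a nonzero limit $C_K$. We do not know how far the Lipschitz condition can be weakened. Finally, processes with exponentially small balls, such as Brownian motion, lie beyond the threshold, and Theorem 3 shows that any positive result for them must use more than the size of their small balls.
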